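# KIRSZBRAUN'S THEOREM FOR SEMIGROUPS: THE CANCELLATIVE AMENABLE MONOIDS WHOSE NONEXPANSIVE ACTIONS EXTEND TO A LARGER HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative methods for a semigroup of nonexpansive mappings require a convex domain. By the theorems of Kirszbraun and Kōmura, this is no restriction in Hilbert space for one mapping or for a strongly continuous one-parameter semigroup. We determine the cancellative amenable monoids for which it is no restriction, when the Hilbert space may be enlarged. All nonexpansive actions of such a monoid extend to convex sets if and only if the monoid is equidivisible, that is, any two right divisors of a common element are comparable. No continuity in the semigroup variable is assumed. We also solve the corresponding problem for diagrams over any partially ordered set, and, without enlarging the space, for strongly continuous actions of closed convex cones in $\mathbb R^d$. In particular, Kōmura's theorem fails for two parameters.

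**Keywords:** *Nonexpansive mapping; amenable semigroup; Kirszbraun's theorem; equidivisible monoid; maximal monotone operator; attractive point.*

## 1. INTRODUCTION

All Hilbert spaces are real. We write $\overline{co}\,X$ for the closed convex hull of a set $X$, and $P_C$ for the metric projection onto a closed convex set $C$. Throughout, $S$ is a monoid, that is, a semigroup with an identity $1$. Its invertible elements are called units. Amenability always refers to the discrete topology.

**Definition 1.1.** *Let $X$ be a nonempty subset of a Hilbert space $H$.*

(1) *An action of $S$ on $X$ is a family of nonexpansive mappings $T_s:X\to X$ with $T_1=I$ and $T_{st}=T_sT_t$.*

(2) *A local action is a family of nonexpansive mappings $T_s:X_s\to X$ on nonempty sets $X_s\subset X$, such that $X_1=X$, $T_1=I$, and*
$$x\in X_{st}\quad\Longrightarrow\quad x\in X_t,\quad T_tx\in X_s,\quad T_{st}x=T_sT_tx .$$

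(3) *$S$ has the extension property if every action of $S$ on a subset of any Hilbert space $H$ extends to an action on a convex subset of some Hilbert space $\widetilde H\supset H$.*

Li and Gao [1] seek a common solution of a fixed point problem for a left amenable semigroup, two monotone inclusions and a system of equilibrium problems. Their iteration is
$$x_{n+1}=\eta_n rf(y_n)+\beta_nx_n+((1-\beta_n)I-\eta_n\mu F)T_{\mu_n}y_n, \tag{1.1}$$
where $y_n$ is a convex combination of resolvent steps and $T_{\mu_n}$ is an average over the semigroup, as in [2]. The scheme needs maximal monotone operators and a semigroup defined on a convex set. Every monotone operator has a maximal extension, whose resolvent is everywhere defined by Minty's theorem [3]. It is natural to ask whether the hypothesis on the semig:group can be met by extension as well. The answer also tells us when the ergodic theory "without convexity" of [4,5] treats nonexpansive actions that the convex theory does not.

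Two cases are classical.

**Theorem 1.2** (Kirszbraun [6], Valentine [7]). *A nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive mapping of $H$.*

**Theorem 1.3** (Kōmura [8]). *A strongly continuous action of $\mathbb R_+$ on $X\subset H$ extends to a strongly continuous action on $\overline{co}\,X$.*

Theorem 1.2 covers free monoids. Groups act by isometries, which extend affinely. More recently, Cavagnari, Savaré and Sodini [9] showed that the extension of one mapping can preserve a group of isometric symmetries. Any action with bounded orbits extends to a suitable Banach space [10], but that construction loses the Hilbert geometry on which (1.1) depends. The difficulty in Hilbert space is to preserve the relations of $S$.

Write $u\preceq s$, and call $u$ a right divisor of $s$, if $s\in Su$. Our criterion is
$$Ss\cap St\neq\emptyset\quad\Longrightarrow\quad s\preceq t\ \text{ or }\ t\preceq s. \tag{E}$$
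For cancellative monoids, (E) is the classical condition of equidivisibility [11]. We prove that (E) is necessary for the extension property for every monoid. We prove that it is sufficient for every cancellative monoid that has an *amenable degree map*. By this we mean a homomorphism $d$ into an amenable group such that $d(s)=1$ only if $s$ is a unit.

Cancellative left or right amenable monoids have such a map, namely the embedding into the group of fractions. So do all groups, and all monoids with an additive real length function that is positive on non-units.

There is a linear precedent. Positive definite functions on an interval extend to the line (Kreĭn [12]), whereas those on a square need not extend to the plane (Rudin [13]). Bakonyi and Timotin [14] extend positive definite functions on amenable groups by completing kernels on chordal graphs and then averaging. We borrow this plan of solving a noninvariant problem first and averaging afterwards. Here the objects averaged are the squared distances between trajectories, since averaging the mappings themselves would destroy the semigroup law.

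## 2. PRELIMINARIES

**Lemma 2.1** ([15]). *Let $\emptyset\ne D\subset H$, and let $f:D\to H$ have Lipschitz constant $L\le1$. Put*
$$g(x,y)=\inf_{z\in D}\Big\{\langle f(z),y\rangle+\frac L2\|(x-z,y)\|^2\Big\}+\frac L2\|(x,y)\|^2 .$$
*The convex envelope $\operatorname{conv}g$ is differentiable, and $\widehat f(x)=\nabla_y(\operatorname{conv}g)(x,0)$ is a nonexpansive extension of $f$ to $H$.*

The formula respects orthogonal changes of either variable. Translating the domain or the values of $f$ alters $g$ only by the corresponding translation and an affine function. Hence
$$\widehat{\alpha f\beta}=\alpha\widehat f\beta \tag{2.1}$$
for all surjective affine isometries $\alpha,\beta$ of $H$.

**Lemma 2.2** (see [16]). *A group of bijective isometries of $X\subset H$ extends to a group of affine isometries of $H$.*

Indeed, each isometry extends uniquely to the closed affine hull of $X$, and we let it act trivially in the orthogonal directions.

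**Lemma 2.3.** *If $T$ is nonexpansive on a convex subset of a Hilbert space and $\|Tx-Ty\|=\|x-y\|$, then $T\frac{x+y}2=\frac{Tx+Ty}2$.*

**Proof.** The closed balls of radius $\|x-y\|/2$ about $Tx$ and $Ty$ have only one common point. ∎

**Lemma 2.4** (see [17]). (i) *An amenable group $G$ has a net of nonempty finite sets $F_i$ with $|hF_i\triangle F_i|/|F_i|\to0$ for all $h\in G$.*

(ii) *A cancellative left or right amenable monoid embeds in an amenable group.*

(iii) *Any two right ideals of a left amenable monoid intersect.*

**Lemma 2.5** ([3,18]). *The firmly nonexpansive mappings of $H$ are exactly the resolvents $(I+M)^{-1}$ of maximal monotone operators $M$. For such an $M$, the following hold.*

(i) *$\overline{D(M)}$ is convex, and $(I+\lambda M)^{-1}x\to P_{\overline{D(M)}}\,x$ as $\lambda\downarrow0$.*

(ii) *The formula $R_tx=\lim_n(I+\frac tnM)^{-n}x$ defines a strongly continuous action of $\mathbb R_+$ on $\overline{D(M)}$.*

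(iii) *If a continuous curve $x:[0,\infty)\to\overline{D(M)}$ satisfies*
$$\tfrac12\|x(\tau)-z\|^2-\tfrac12\|x(r)-z\|^2\le\int_r^\tau\langle w,z-x(t)\rangle\,dt \tag{2.2}$$
*whenever $0\le r\le\tau$ and $w\in Mz$, then $x(t)=R_tx(0)$.*

Let $(P,\preceq)$ be a preordered set. A *diagram over $P$* consists of nonempty sets $Y_p\subset H$ and nonexpansive mappings $U(q,p):Y_p\to Y_q$, for $p\preceq q$, such that
$$U(p,p)=I,\qquad U(r,q)U(q,p)=U(r,p). \tag{2.3}$$
All our counterexamples come from the next lemma. In it, $e,f_1,f_2$ is an orthonormal basis of $\mathbb R^3$.

**Lemma 2.6.** *Let $B_1,B_2\subset P$, and suppose that no element of $B_1$ is comparable with an element of $B_2$. There is a diagram over $P$ with*
$$0\in Y_p\subset\{0,e,e\pm f_1,e\pm f_2\},\qquad U(q,p)y\in\{y,0\},$$
*in which the following expressions are defined and have the stated values:*

(a) *$U(q,p)(e\pm f_i)=e\pm f_i$ if $p\preceq q$ and $q\in B_i$;*

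(b) *$U(r,q)e=e$ if $q\in B_1$ and $q\preceq r$;*

(c) *$U(r,q)e=0$ if $q\in B_2$, $q\preceq r$, and $r$ lies above an element of $B_1$.*

**Proof.** Let ${\downarrow}B$ and ${\uparrow}B$ be the sets of elements lying below, respectively above, some element of $B$. Put
$$A_1={\downarrow}B_1,\qquad A_2={\downarrow}B_2,\qquad A_3={\uparrow}B_1,\qquad A_4=A_2\cap{\uparrow}B_2 .$$
Incomparability gives $A_3\cap A_2=\emptyset$ and $A_4\cap A_1=\emptyset$.

Attach the vectors $e\pm f_i$ to $A_i$ for $i=1,2$, and attach $e$ to both $A_3$ and $A_4$. Let $Y_p$ consist of $0$ and the vectors attached to the sets containing $p$. A nonzero $y\in Y_p$ is attached to exactly one set $A_j$ containing $p$. Put $U(q,p)y=y$ if $q\in A_j$, and $U(q,p)y=0$ otherwise. Also put $U(q,p)0=0$. If $p\preceq q\preceq r$ and $p,r\in A_j$, then $q\in A_j$. This gives (2.3).

For nonexpansiveness, the only nontrivial case is that of nonzero $y,y'\in Y_p$, where $y$ is sent to $0$ and $y'$ is kept. We need $\|y'\|\le\|y-y'\|$, that is,
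$$2\langle y,y'\rangle\le\|y\|^2 .$$
If $y=e\pm f_i$, this holds because $\|y\|^2=2$ and $\langle y,y'\rangle\le1$. If $y=e$, then $p\in A_4$, since $A_3$ is closed upwards, and consequently $q\notin A_2$. As $p\notin A_1$, all of $Y_p$ is then sent to $0$, so this case does not occur.

Assertions (a) and (b) hold by construction. In (c) we have $q\in A_4$ and $r\in A_3$, so $r\notin A_4$. ∎

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $S$ be a cancellative monoid with an amenable degree map $d:S\to G$. The following are equivalent.*

(i) *$S$ satisfies* (E).

(ii) *Every local action of $S$ on a subset of a Hilbert space $H$ extends to an action on the whole of some Hilbert space $\widetilde H\supset H$.*

(iii) *$S$ has the extension property.*

*The implication* (iii)⇒(i) *holds for every monoid.*

**Proof.** Clearly (ii) implies (iii). Steps 1–5 prove (i)⇒(ii), and Steps 6–7 prove (iii)⇒(i). Assume (E), and let $\{T_s\}$ be a local action on $X\subset H$.

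**Step 1.** *There are nonexpansive extensions $E_s:H\to H$ of the mappings $T_s$ such that $E_1=I$ and*
$$E_{vsv'}=E_vE_sE_{v'}\qquad\text{for all }s\in S\text{ and all units }v,v'. \tag{3.1}$$

Let $v$ be a unit. The factorizations $1=v^{-1}v=vv^{-1}$ show that $T_v$ is a bijective isometry of $X$. Let $E_v$ be its extension from Lemma 2.2. For a non-unit $s$, put $E_s=\widehat{T_s}$.

By Definition 1.1(2), $T_{vsv'}$ is a restriction of $T_vT_sT_{v'}$, and $T_s$ is a restriction of $T_{v^{-1}}T_{vsv'}T_{v'^{-1}}$. Hence $T_{vsv'}=T_vT_sT_{v'}$, with equal domains. Now (3.1) follows from (2.1) if $s$ is not a unit, and from Lemma 2.2 if it is.

**Step 2.** *For a finite set $F\subset G$, we define an extension $V_F(s,g)$ of $T_s$ whenever $g\in F$ and $d(s)g\in F$.*

Call $u$ and $u'$ associated if $u'=vu$ for some unit $v$. By cancellation, this is equivalent to $u\preceq u'\preceq u$. By (E), the classes of associated right divisors of $s$ form a chain.

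Call such a class *marked for $(s,g)$* if it contains an element $u$ with $d(u)g\in F$. The classes of $1$ and $s$ are marked. Two right divisors of $s$ with the same degree are associated: they are comparable, say $u'=au$, and $d(a)=1$ makes $a$ a unit. Thus at most $|F|$ classes are marked.

For a factorization $s=a_n\cdots a_1$, put $u_0=1$ and $u_j=a_j\cdots a_1$. Call the factorization *complete for $(s,g)$* if the classes of $u_0,\dots,u_n$ are precisely the marked classes. Repetitions are allowed. Listing representatives of the marked classes in increasing order, from $1$ to $s$, produces a complete factorization. Define
$$V_F(s,g)=E_{a_n}\cdots E_{a_1}. \tag{3.2}$$
This mapping is nonexpansive, and it extends $T_s$ by Definition 1.1(2).

We check that (3.2) is independent of the complete factorization. If $s$ is a unit, so are all the factors, and the product is $E_s$. Otherwise, by (3.1), we may absorb each unit factor into a neighbour without changing the product or the completeness. After this, each marked class occurs exactly once.

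Two factorizations of this kind have the same length $n$, and $u_j'=v_ju_j$ for units $v_j$ with $v_0=v_n=1$. Cancellation gives $a_j'=v_ja_jv_{j-1}^{-1}$. By (3.1), the two products agree.

**Step 3.** *If $g$, $d(t)g$ and $d(st)g$ belong to $F$, then*
$$V_F(st,g)=V_F(s,d(t)g)\,V_F(t,g). \tag{3.3}$$

By (E), each right divisor $u$ of $st$ is comparable with $t$. If $u\preceq t$, its class is marked for $(st,g)$ exactly when it is marked for $(t,g)$. If $u=u't$, then $u'\preceq s$ by cancellation. In that case the class of $u$ is marked for $(st,g)$ exactly when the class of $u'$ is marked for $(s,d(t)g)$.

Therefore complete factorizations for $(s,d(t)g)$ and $(t,g)$ concatenate to a complete factorization for $(st,g)$. This proves (3.3).

**Step 4.** *We construct $\widetilde H$.*

Take a net $\{F_i\}_{i\in\Lambda}$ as in Lemma 2.4(i), and an ultrafilter $\mathcal U$ on $\Lambda$ containing all tails. Let $G$ act on $\Omega=\Lambda\times G$ by $h(i,g)=(i,hg)$. Then
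$$m(\varphi)=\lim_{\mathcal U}\frac1{|F_i|}\sum_{g\in F_i}\varphi(i,g)$$
is a $G$-invariant mean on the bounded real functions on $\Omega$.

On the space of bounded functions $\xi:\Omega\to H$, consider the positive semidefinite form
$$\langle\xi,\zeta\rangle_m=m\big(\omega\mapsto\langle\xi(\omega),\zeta(\omega)\rangle\big).$$
Divide by its null space and complete. The result is a Hilbert space $\widetilde H$, which contains $H$ isometrically as the constant functions.

**Step 5.** *We construct the action on $\widetilde H$.*

For $\omega=(i,g)$, put $V(s,\omega)=V_{F_i}(s,g)$ when this is defined, and $V(s,\omega)=E_s$ otherwise. In both cases $V(s,\omega)$ is a nonexpansive extension of $T_s$, and $V(1,\omega)=I$. For bounded $\xi$, define
$$(\widetilde T_s\xi)(d(s)\omega)=V(s,\omega)\,\xi(\omega). \tag{3.4}$$
Choose $x\in X_s$. Since $\|V(s,\omega)\xi(\omega)-T_sx\|\le\|\xi(\omega)-x\|$, the function $\widetilde T_s\xi$ is bounded. Invariance of $m$ gives
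$$\|\widetilde T_s\xi-\widetilde T_s\zeta\|_m^2=m\big(\omega\mapsto\|V(s,\omega)\xi(\omega)-V(s,\omega)\zeta(\omega)\|^2\big)\le\|\xi-\zeta\|_m^2 .$$
Thus $\widetilde T_s$ induces a nonexpansive mapping of $\widetilde H$. It sends each constant $x\in X_s$ to the constant $T_sx$, and $\widetilde T_1=I$.

The set $\{(i,g):g\in F_i\}$ has mean one, and so do its translates. For fixed $s,t$, Step 3 therefore gives
$$V(st,\omega)=V(s,d(t)\omega)V(t,\omega)$$
outside a set of mean zero. By (3.4), the bounded functions $\widetilde T_{st}\xi$ and $\widetilde T_s\widetilde T_t\xi$ agree outside a set of mean zero. Hence $\widetilde T_{st}=\widetilde T_s\widetilde T_t$ on a dense subspace, and so on $\widetilde H$. This proves (ii).

**Step 6.** *We construct an action of an arbitrary monoid $S$ that violates* (E).

Suppose that $w=as=bt$, where $s$ and $t$ are incomparable. Apply Lemma 2.6 to $(S,\preceq)$ with $B_1=\{s\}$ and $B_2=\{t\}$. In $H=\ell^2(S;\mathbb R^3)$, let $[u,y]$ be the function equal to $y$ at $u$ and to zero elsewhere. Put
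$$X=\{[u,y]:u\preceq w,\ y\in Y_u\},\qquad
T_c[u,y]=\begin{cases}[cu,\,U(cu,u)y],&cu\preceq w,\\0,&\text{otherwise.}\end{cases}$$
Since $c'cu\preceq w$ implies $cu\preceq w$, the semigroup law follows from (2.3).

For two points with the same index $u$, nonexpansiveness follows from Lemma 2.6. Two points with different indices are orthogonal. Their images have no larger norms, and have a nonnegative inner product, because any two vectors in $\{0,e,e\pm f_1,e\pm f_2\}$ do. Thus their distance does not increase either, and $\{T_c\}$ is an action on $X$.

**Step 7.** *This action has no extension to a convex set.*

Suppose that $\{\widetilde T_c\}$ is such an extension, in any Hilbert space containing $H$. Its domain contains $z=[1,e]$, which is the midpoint both of the pair $[1,e\pm f_1]$ and of the pair $[1,e\pm f_2]$. Lemmas 2.6(a) and 2.3 give
$$\widetilde T_sz=[s,e],\qquad \widetilde T_tz=[t,e].$$
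Both images belong to $X$. By Lemma 2.6(b) and (c),
$$\widetilde T_wz=T_a[s,e]=[w,e],\qquad \widetilde T_wz=T_b[t,e]=0 .$$
This contradiction proves (iii)⇒(i). ∎

The next theorem is the nonautonomous counterpart of Theorem 3.1. It needs no amenability.

**Theorem 3.2.** *For a partially ordered set $P$, the following are equivalent.*

(i) *Every interval $[p,r]=\{q:p\preceq q\preceq r\}$ is totally ordered.*

(ii) *Every diagram over $P$ in a Hilbert space $H$ extends to a diagram on convex subsets of some Hilbert space $\widetilde H\supset H$.*

*Under* (i), *all the convex sets may be taken equal to $\widetilde H$, and one may take $\widetilde H=H$ if $\dim H<\infty$.*

**Proof.** Assume (i). Let $F\subset P$ be finite and contain $p\preceq q$. List $F\cap[p,q]$ as $p=p_0\prec\dots\prec p_n=q$, and set
$$V_F(q,p)=\widehat{U(p_n,p_{n-1})}\cdots\widehat{U(p_1,p_0)},$$
with the empty product equal to $I$. These mappings extend $U(q,p)$. By (i), they satisfy (2.3) for $p,q,r\in F$. If $F$ omits $p$ or $q$, put $V_F(q,p)=\widehat{U(q,p)}$.

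Let $\Omega$ be the set of finite subsets of $P$. Let $m$ be the limit along an ultrafilter containing all the sets $\{F:p\in F\}$. Form $\widetilde H$ as in Step 4, and put
$$(\widetilde U(q,p)\xi)(F)=V_F(q,p)\xi(F).$$
The verification in Step 5 shows that this is a diagram on $\widetilde H$ extending the given one. If $\dim H<\infty$, every bounded $\xi$ has a norm limit along the ultrafilter, so $\widetilde H=H$.

Conversely, let $q_1,q_2\in[p,r]$ be incomparable, and apply Lemma 2.6 with $B_i=\{q_i\}$. An extension to convex sets must satisfy $\widetilde U(q_i,p)e=e$, by Lemma 2.3. Then $\widetilde U(r,p)e$ equals $e$ by (b), and equals $0$ by (c). This is impossible. ∎

We now determine the range of Kōmura's theorem for several parameters. Strong continuity means that every orbit mapping $s\mapsto T_sx$ is norm continuous.

**Theorem 3.3.** *For a closed convex cone $K\subset\mathbb R^d$, the following are equivalent.*

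(i) *$K$ is a linear subspace $V$, or $K=V\oplus\mathbb R_+a$ for a linear subspace $V$ and some $a\notin V$.*

(ii) *Every strongly continuous action of $K$ on a subset $X$ of a Hilbert space extends to a strongly continuous action on $\overline{co}\,X$.*

(iii) *Every such action extends to an action on a convex subset of a possibly larger Hilbert space.*

**Proof.** Clearly (ii) implies (iii).

**Step 1.** *We show that* (iii) *implies* (i).

Suppose that $s,t\in K$ and $s-t\notin K\cup(-K)$. Preorder $\mathbb R^d$ by $u\preceq u+c$ for $c\in K$. Since $K$ is closed, the sets $B_1=s+B$ and $B_2=t+B$ satisfy the hypothesis of Lemma 2.6 when $B$ is a sufficiently small closed ball about $0$. The sets $A_j$ in the proof of that lemma are closed. Define
$$X=\{\xi\in L^2(\mathbb R^d;\mathbb R^3):\xi(u)\in Y_u\text{ a.e.}\},\qquad (T_c\xi)(u+c)=U(u+c,u)\xi(u).$$

Each $\xi\in X$ is a finite sum of disjointly supported functions $1_Ny$, where $y$ is attached to some $A_j$ and $N\subset A_j$ has finite measure. The mapping $T_c$ replaces this term by $1_{(N+c)\cap A_j}\,y$, which depends continuously on $c$ in $L^2$. Together with Lemma 2.6, this shows that $\{T_c\}$ is a strongly continuous action.

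The function $z=1_Be$ is the midpoint of $1_B(e\pm f_i)\in X$ for $i=1,2$. In an extension to a convex set, we must therefore have $\widetilde T_sz=1_{s+B}e$ and $\widetilde T_tz=1_{t+B}e$. By Lemma 2.6,
$$\widetilde T_t\widetilde T_sz=1_{s+t+B}\,e\ne0=\widetilde T_s\widetilde T_tz,$$
contrary to (iii).

Hence the linear space $K-K$ equals $K\cup(-K)$. If $K\ne K-K$, there is a nonzero linear functional $\ell$ on $K-K$ with $\ell\ge0$ on $K$. A vector with $\ell>0$ lies outside $-K$, so it lies in $K$. By closedness, $K=\{\ell\ge0\}$. This proves (i).

**Step 2.** *Assuming* (i), *we construct a generator.*

Let $\{T_c\}$ be a strongly continuous action on $X$, and put $C=\overline{co}\,X$. By Lemma 2.2, the mappings $T_v$, $v\in V$, extend to affine isometries $\alpha_v$ of $H$ that preserve $C$. They act strongly continuously on $C$, by affinity and density. This settles the case $K=V$.

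In the remaining case we need Theorem 1.3 in a form that respects the $\alpha_v$. We use the usual method of resolvent approximation (compare [8,18]). By (2.1), the nonexpansive extension $E_n=P_C\widehat{T_{a/n}}$ commutes with every $\alpha_v$. The set
$$M_n=\Big\{\Big(\frac{p+E_np}2,\ n(p-E_np)\Big):p\in H\Big\}$$
is monotone, because $E_n$ is nonexpansive. For $y\in H$, the equation
$$(n+\tfrac12)p=y+(n-\tfrac12)E_np$$
has a unique solution $p_n$, by the contraction principle. Thus $J_n=(I+M_n)^{-1}$ is everywhere defined, is firmly nonexpansive, and commutes with every $\alpha_v$.

Fix $y\in H$ and $x\in X$. Write $z_n=J_ny$, $x(t)=T_{ta}x$ and $h=1/n$. Compare $(z_n,y-z_n)$ with the element of $M_n$ given by $p=x(t)$. Monotonicity yields
$$\frac n2\Big(\|x(t+h)-z_n\|^2-\|x(t)-z_n\|^2\Big)\le\Big\langle y-z_n,\ z_n-\frac{x(t)+x(t+h)}2\Big\rangle .$$
Integrating over $[r,\tau]$, where $r<\tau$, we obtain
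$$\frac n2\int_0^h\Big(\|x(\tau+t)-z_n\|^2-\|x(r+t)-z_n\|^2\Big)dt\le\int_r^\tau\Big\langle y-z_n,\ z_n-\frac{x(t)+x(t+h)}2\Big\rangle dt. \tag{3.5}$$
The left side is affine in $z_n$. The right side is $-(\tau-r)\|z_n\|^2$ plus an affine function of $z_n$. All the coefficients converge in norm, so $\{z_n\}$ is bounded.

Let $Jy$ be the weak limit of $J_ny$ along a fixed free ultrafilter on $\mathbb N$. Weak lower semicontinuity of the norm shows that $J$ is firmly nonexpansive. Hence $J=(I+M)^{-1}$ for a maximal monotone $M$. Moreover, $J$ commutes with the $\alpha_v$, since they are weakly continuous. Passing to the limit in (3.5), again by lower semicontinuity, gives (2.2) for $z=Jy$ and $w=y-Jy$. These pairs exhaust the graph of $M$.

**Step 3.** *We show that $\overline{D(M)}=C$ and deduce* (ii).

We have $E_np_n\in C$ and $z_n-E_np_n=(y-z_n)/(2n)\to0$. Therefore $D(M)\subset C$.

Conversely, let $x\in X$ and $\bar x=P_{\overline{D(M)}}\,x$. In (2.2), take $r=0$, $z=(I+\lambda M)^{-1}x$ and $w=(x-z)/\lambda$. Multiplying by $\lambda$ and letting $\lambda\downarrow0$ gives
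$$0\le\int_0^\tau\langle x-\bar x,\ \bar x-x(t)\rangle\,dt .$$
Divide by $\tau$ and let $\tau\downarrow0$ to get $x=\bar x$. Since $\overline{D(M)}$ is convex, it equals $C$.

By Lemma 2.5(iii), the semigroup $R_t$ on $C$ extends $T_{ta}$. Since $J$ commutes with $\alpha_v$, the graph of $M$ is invariant under $(z,w)\mapsto(\alpha_vz,\alpha_vw-\alpha_v0)$. Hence all resolvents of $M$, and therefore all $R_t$, commute with $\alpha_v$. The required extension is $v+ta\mapsto\alpha_vR_t$. ∎

**Corollary 3.4.** *A cancellative left amenable monoid has the extension property if and only if its principal right ideals are totally ordered by inclusion. In particular, a cancellative commutative monoid has it if and only if, of any two elements, one divides the other.*

**Proof.** By Lemma 2.4(ii), Theorem 3.1 applies. If $as=bt$, cancellation shows that $t=us$ is equivalent to $a=bu$, and that $s=ut$ is equivalent to $b=au$. Thus (E) says that intersecting principal right ideals are nested. Now use Lemma 2.4(iii). ∎

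**Corollary 3.5.** *Let $S$ be a cancellative monoid in which each element has finitely many classes of associated right divisors. Then every action of $S$ on a subset of a Hilbert space $H$ extends to $H$ itself if and only if* (E) *holds.*

**Proof.** In Steps 2 and 3 of Theorem 3.1, mark every class. Then (3.2) is already an action on $H$. The converse is given by Steps 6 and 7. ∎

**Corollary 3.6.** *There are two commuting nonexpansive self-mappings of a twelve-point subset of $\mathbb R^8$ that have no commuting nonexpansive extensions to any convex subset of any Hilbert space containing $\mathbb R^8$.*

**Proof.** In Step 6, take $S=\mathbb Z_+^2$, $s=(1,0)$ and $t=(0,1)$. The sets $Y_0,Y_s,Y_t,Y_{s+t}$ have $4,3,3,1$ nonzero elements, and span spaces of dimensions $3,2,2,1$. ∎

Following [5], a point $p\in H$ is *attractive* for an action on $X$ if $\|T_sx-p\|\le\|x-p\|$ for all $s\in S$ and $x\in X$.

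**Corollary 3.7.** *Let $S$ be cancellative, satisfy* (E), *and have an amenable degree map. Suppose that an action on $X\subset H$ has a nonempty set $A$ of attractive points. Then the extension in Theorem 3.1(ii) can be chosen so that its common fixed point set $Z$ satisfies $Z\cap H=A$ and $P_Zx=P_Ax$ for all $x\in H$.*

**Proof.** Points of $X\cap A$ are fixed. Letting $S$ fix all of $A$ therefore gives an action on $X\cup A$. Extend this action, so that $A\subset Z$. If $z\in Z$, then $\|T_sx-z\|\le\|x-z\|$ for $x\in X$. By Pythagoras' theorem, $P_Hz\in A$. Thus $Z\cap H=A$. The last assertion follows from $\|x-P_Hz\|\le\|x-z\|$ for $x\in H$. ∎

**Remark 3.8.** The results compare with earlier work as follows.

(a) Corollary 3.5 contains the known cases of free monoids, groups, and one mapping with a group of symmetries. Theorem 3.1 also covers, in a larger space and without continuity, the nonnegative part of every subgroup of $\mathbb R$ and the positive cone of every left ordered amenable group. It covers control systems as well: controls on intervals $[0,\tau)$ form a cancellative equidivisible monoid under concatenation, with degree $\tau$. Theorem 3.2 with $P=\mathbb R$ covers all nonexpansive evolution processes.

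(b) For a cancellative left amenable monoid, the convex domain required by schemes such as (1.1) can always be supplied by extension precisely under the condition in Corollary 3.4. It cannot always be supplied for two commuting mappings, or for two commuting strongly continuous semigroups.

(c) The extensions in Theorems 3.1 and 3.2 use an ultrafilter, and no continuity in the parameter is asserted for them. We do not know whether one can always take $\widetilde H=H$ in these theorems. Nor do we know whether (E) is sufficient for cancellative monoids without an amenable degree map.
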